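\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Tn}{\mathbb{T}_n}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\NN}{\mathscr{N}}
\allowdisplaybreaks

\title{Testing Equality in Distribution for Unknown Functions at Any Rate of Nuisance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luedtke, van der Laan and Carone (2015) derived the null distribution of a kernel statistic for the hypothesis that two unknown functions of an observation have the same distribution. Their theorem, like later theory that treats the learner as a black box, relies on nuisance errors of order $o(n^{-1/4})$ or smaller. We treat all rates. Given error bounds of any size, we construct an omnibus test with a weighted chi-squared cutoff whose level is at most $\alpha+Cn^{-1/8}$, uniformly over the null. For the comparison of two binary regressions we prove sharp converses. Root-$n$ power in every direction is possible if and only if the squared errors and the linearization remainders are guaranteed to be $o(n^{-1/2})$. At the critical rate we find the exact asymptotic power envelope, and our test matches it in all directions at once, up to a constant factor in the size of the signal. In a randomized trial, the minimax separation in a second-order Zolotarev distance is the sum of the two squared-error bounds, up to $O(n^{-1/2})$.
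\end{abstract}
{\small\textbf{Keywords:} equality in distribution, omnibus test, structure-agnostic inference, power envelope, convex order.}

\section{Introduction}

Regression functions and treatment effects are often estimated by algorithms whose inner workings are not analyzed. An investigator who wants to compare two such functions may be able to say only that the estimation errors lie below some level. Standard theory supplies a test when that level is very small, and is silent otherwise. We ask what can be tested at each level of error, when the question is whether the two functions have the same distribution.

Formally, let $O_1,\ldots,O_n$ be independent draws from a law $P$ in a model $\mathscr M$. Each $P$ determines two bounded functions $R_P$ and $S_P$ of an observation, which we rescale to take values in $[0,1]$. The hypothesis is
\[
\mathscr H_0:\ R_P(O)\text{ and }S_P(O)\text{ have the same distribution when }O\sim P .
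\]
Two examples will accompany the theory.

\medskip\noindent\textbf{Example 1:} Comparing two regression functions.

Here $O=(W,A,Y)$ with $A$ binary, $R_P=E_P(Y\mid A=1,W)$ and $S_P=E_P(Y\mid A=0,W)$. The null says that the two treatments produce the same distribution of risk in the population. The propensity $\pi_P=P(A=1\mid W)$ is a third nuisance function.

\medskip\noindent\textbf{Example 2:} Variable importance.

Here $O=(W,Y)$, $R_P=E_P(Y\mid W)$, and $S_P$ is the regression of $Y$ on a subvector of $W$. The null holds exactly when $R_P=S_P$ almost surely.

\medskip
Luedtke, van der Laan and Carone (2015), henceforth LLC, introduced this problem. Their main result, Theorem 4, gives a weighted chi-squared null limit for a debiased estimator of the squared Gaussian maximum mean discrepancy. In Example 1, their remainder bound verifies its rate condition if all three nuisance functions are estimated at rate $o(n^{-1/3})$ in $L^4$, or at rate $o(n^{-1/4})$ if the propensity is known. They did not prove validity of the eigenvalue cutoff that they recommend, and they handled Example 2, where the limit degenerates, by adding artificial randomness.

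The Hilbert-valued one-step approach of Luedtke and Chung (2024) leads to the condition $o(n^{-1/4})$ and to bootstrap calibration. Yan et al.\ (2025) use machine learning to test the different null of pointwise equality. For a single smooth functional, higher-order corrections go below $n^{-1/4}$ when more is known about the nuisance functions, such as H\"older smoothness (Liu et al., 2017) or a working space that captures the error (Chernozhukov and Shi, 2026). The latter authors also widen intervals on one side for a convex functional. When only error bounds are known, Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024) show that first-order debiasing is rate optimal for several scalar functionals. Exact power bounds that allow for bias are classical in Gaussian models with a convex parameter set (Donoho, 1994; Armstrong and Koles\'ar, 2018; see also Freeman, 2026). These results do not settle the present problem, in which the null is not convex and imposes infinitely many nonlinear equalities.

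We extend the null theory of LLC to arbitrary rates, and show that the extension is sharp. Theorem~\ref{thm:null} calibrates an omnibus test in their general setting, with no rate, consistency or nondegeneracy condition. The investigator supplies bounds on the errors, and these may be of any size. When they are small, the test has an exact weighted chi-squared limit. The converses concern Example 1 with a binary outcome. Theorem~\ref{thm:fixed} gives the detection boundary for fixed alternatives with its exact constant. Theorem~\ref{thm:threshold} gives the necessary and sufficient rate for a valid test with root-$n$ power in every direction. Theorem~\ref{thm:envelope}, our main converse, gives the exact local power envelope over all valid tests. We know of no earlier result of these kinds for $\mathscr H_0$.

The central step is a duality lemma: any linear inequality that supports the null at a given law, with a penalty for nuisance error, comes from debiasing one function with a Lipschitz derivative. Several tools are borrowed. Randomizing a regression on a fine partition is a standard source of impossibility results (Robins and Ritov, 1997; Barber, 2020). The duality proof adapts the chain construction of Rockafellar (1966), and parallels the regularization of subsolutions in weak KAM theory (Bernard and Zavidovique, 2013). Its smoothing step follows Azagra et al.\ (2018). The link between Zolotarev's distance and common upper bounds in convex order is developed by Bo{\l}botowski and Bouchitt\'e (2024). Stop-loss transforms were used for testing with directly observed variables by Baringhaus and Gr\"ubel (2009).

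Section~\ref{sec:prop} introduces the contrasts on which the test is built. Section~\ref{sec:null} studies the test under the null, and Section~\ref{sec:alt} treats power and optimality. Section~\ref{sec:ill} returns to the examples, and Section~\ref{sec:end} concludes. Appendix A contains the two lemmas behind the converses, and Appendix B the remaining proofs.

\section{Properties of debiased contrasts}\label{sec:prop}

\subsection{Definition}

As in LLC, each $T\in\{R,S\}$ depends on $o$ through a summary $X^T(o)$. We are given a fit $\hat T$, which is a function of $X^T$ with values in $[0,1]$, and a fitted conditional gradient $\hat D^T$, which is a function of $o$ with $|\hat D^T|\le B$. The fits come from an independent sample, are treated as fixed, and may change with $n$. We write $Pg=\int g\,dP$, and $\Pn$ for the empirical measure.

The linearization remainder, with the sign used in the examples of LLC, is
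\[
\Rem_P^T=\hat T-T_P+E_P(\hat D^T\mid X^T).
\]
The quality of the fits is measured by $e(P)=(e_R,e_S,e_L)$, where
\[
e_R=P(\hat R-R_P)^2,\qquad e_S=P(\hat S-S_P)^2,\qquad e_L=P|\Rem_P^R|+P|\Rem_P^S| .
\]
For bounds $\delta=(\delta_R,\delta_S,\delta_L)\in[0,\infty)^3$, the null model is
\[
\NN(\delta)=\{P\in\mathscr M:\ \mathscr H_0\text{ holds and }e(P)\le\delta\}.
\]
Inequalities and limits for vectors are coordinatewise.

Let $\FF$ be the set of functions $f$ on $[0,1]$ with $f(0)=0$ and a Lipschitz derivative. The null holds if and only if $\Psi_P(f)=Pf(R_P)-Pf(S_P)$ vanishes for every $f\in\FF$. The debiased contrast for $f$ is
\[
\hat\xi_f=f(\hat R)+f'(\hat R)\hat D^R-f(\hat S)-f'(\hat S)\hat D^S .
\]

\subsection{Remainder bound and Hilbert space representation}

Let $m_+(f)$ and $m_-(f)$ be the essential suprema of the positive and negative parts of $f''$. Let $m_1(f)$ be the supremum of $|f'|$ over the ranges of $\hat R$ and $\hat S$. Put
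\[
b_\delta(f)=\tfrac12\delta_R\,m_-(f)+\tfrac12\delta_S\,m_+(f)+\delta_L\,m_1(f).
\]

\begin{lemma}[Signed remainder bound]\label{lem:bias}
For all $P\in\mathscr M$ and $f\in\FF$,
\[
-b_{e(P)}(-f)\le P\hat\xi_f-\Psi_P(f)\le b_{e(P)}(f).
\]
\end{lemma}

Thus the squared error of $\hat R$ can inflate a contrast only where $f$ is concave, and that of $\hat S$ only where $f$ is convex. Keeping the two apart is what will give exact constants.

Identify $f$ with $(f'(0),f'')$. This makes $\FF$ a dense subspace of $\HH=\mathbb R\times L^2[0,1]$, with $\|f\|^2=f'(0)^2+\int (f'')^2$. Taylor's formula gives
\[
f(x)+f'(x)d=f'(0)(x+d)+\int_0^1 1\{t<x\}(x+d-t)f''(t)\,dt .
\]
Hence $\hat\xi_f(o)=\langle\hat\eta(o),f\rangle$, where $\hat\eta(o)\in\HH$ has components
\begin{align*}
\hat\eta_*&=\hat R+\hat D^R-\hat S-\hat D^S,\\
\hat\eta_t&=1\{t<\hat R\}(\hat R+\hat D^R-t)-1\{t<\hat S\}(\hat S+\hat D^S-t),\qquad t\in[0,1].
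\end{align*}
Note that $\|\hat\eta\|\le K:=3(1+B)$.

For a fixed null law $P_0$, write $R_0,S_0$ for the true functions and $D_0^R,D_0^S$ for the true conditional gradients. These satisfy $|D_0^T|\le B$ and $E_{P_0}(D_0^T\mid X^T)=0$. Let $\xi_f$ and $\eta$ be the versions of $\hat\xi_f$ and $\hat\eta$ built from them. Then $P_0\eta=0$. The indicators $1\{t<\hat T\}$ and $1\{t<T_0\}$ differ on an interval of length $|\hat T-T_0|$, so
\begin{equation}\label{eq:cont}
\|\hat\eta-\eta\|^2\le C_B\sum_{T\in\{R,S\}}\bigl(|\hat T-T_0|+|\hat D^T-D_0^T|\bigr).
\end{equation}

\section{The test: construction and inference under the null}\label{sec:null}

\subsection{Construction}

The statistic is the largest contrast that remains after allowing for nuisance error:
\[
\Tn=\sqrt n\,\sup\bigl\{\Pn\hat\xi_f-b_\delta(f):\ f\in\FF,\ \|f\|\le1\bigr\}\ \ge 0 .
\]
Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of the empirical covariance operator of $\hat\eta(O_1),\ldots,\hat\eta(O_n)$. As in Gretton et al.\ (2009), they can be computed from the centered Gram matrix. Fix $\alpha\in(0,1/2)$. Let $\hat q$ be the $1-\alpha$ quantile, given the data, of $\sum_k\hat\lambda_kZ_k^2$, where the $Z_k$ are independent standard normal variables. The test is
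\[
\phi_n^\delta=1\{\Tn^2>\hat q+n^{-1/8}\}.
\]

When $\delta_L=0$, the statistic has a closed form. Write $y(t)=\Pn\hat\eta_t$. Let $l_+$ and $l_-$ be the least nonnegative numbers with $\int(y-l_+)_+\le\delta_S/2$ and $\int(-y-l_-)_+\le\delta_R/2$, and let $\tilde y$ be $y$ clipped to $[-l_-,l_+]$. Then $\int f''(y-\tilde y)\le b_\delta(f)$ for all $f$, with equality when $f''$ is a nonnegative multiple of $\tilde y$. Therefore
\[
\Tn^2=n(\Pn\hat\eta_*)^2+n\int_0^1\tilde y(t)^2\,dt .
\]

\subsection{Inference under the null}

\begin{theorem}[Null behavior at any rate]\label{thm:null}
(a) There is a constant $C$, depending only on $B$, such that for all $n$, all fits and all $\delta$,
\[
\sup_{P\in\NN(\delta)}P^n\phi_n^\delta\le\alpha+Cn^{-1/8}.
\]
(b) Let $P_0$ be a fixed null law. Suppose that $e(P_0)\le\delta=o(n^{-1/2})$ and that $P_0|\hat D^T-D_0^T|\to0$ for $T\in\{R,S\}$. Then
\[
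\Tn=\|\sqrt n\,\Pn\eta\|+o_{P_0}(1),\qquad \Tn^2\rightsquigarrow\sum_k\lambda_kZ_k^2,
\]
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the covariance operator of $\eta(O)$. If $\lambda_1>0$, then $P_0^n\phi_n^\delta\to\alpha$.
\end{theorem}

Part (a) covers inconsistent fits and degenerate null laws. The bounds may also be chosen from the data, at the cost of adding to the level the probability that $e(P)\le\delta$ fails.

The argument for part (b) also applies to the statistic of LLC. That statistic is the $U$-statistic $\psi_n$ with kernel $\langle J^*\hat\eta(o_1),J^*\hat\eta(o_2)\rangle$, where $J:f\mapsto(f'(0),f'')$ maps the Gaussian reproducing kernel Hilbert space into $\HH$. Indeed, if $k$ is the Gaussian kernel, the representers of $f(x)+f'(x)d$ and $f(y)+f'(y)d'$ have inner product $(1+d\,\partial_x)(1+d'\partial_y)k(x,y)$, which is their $\Gamma^{TU}$.

\begin{corollary}[The Gaussian statistic]\label{cor:gauss}
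If $P_0$ is null, $e(P_0)=o(n^{-1/2})$ and $P_0|\hat D^T-D_0^T|\to0$ for $T\in\{R,S\}$, then $n\psi_n$ has the limit stated in Theorem 4 of LLC.
\end{corollary}

This corollary is what the approach of Luedtke and Chung (2024) gives here, and we include it for comparison. What is new is that its rate cannot be weakened by any test (Theorem~\ref{thm:threshold}), together with the theory beyond that rate.

\begin{remark}\label{rem:cf}
Theorem~\ref{thm:null}(b) and Corollary~\ref{cor:gauss} also hold under cross-fitting with a fixed number of folds, with $n$ the full sample size. It suffices that the hypotheses hold in probability for the fits used in each fold.
\end{remark}

\section{Behavior under the alternative}\label{sec:alt}

\subsection{Fixed alternatives}

Define
\[
\zeta(P)=\sup\{\Psi_P(f):\ f\in\FF,\ |f'|\le1,\ |f''|\le1\}.
\]
This is positive under every alternative. When $R_P$ and $S_P$ have the same mean, it is the second-order Zolotarev distance between their laws.

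\begin{theorem}[Power]\label{thm:power}
For $\beta\in(0,1)$ there is a constant $C_1=C_1(B,\alpha,\beta)$ such that $P^n\phi_n^\delta\ge1-\beta$ whenever some $f\in\FF$ satisfies
\begin{equation}\label{eq:detect}
P\hat\xi_f>b_\delta(f)+C_1n^{-1/2}\|f\|.
\end{equation}
In particular, this holds if $e(P)\le\delta$ and $\zeta(P)>\delta_R+\delta_S+2\delta_L+2C_1n^{-1/2}$.
\end{theorem}

For the rest of this section we work in Example 1, with $W\in\mathbb R^d$ and $Y$ binary. Fix $\tau\in(0,1/8]$. Let $\mathscr M$ consist of all laws for which $\theta_P=(R_P,S_P,\pi_P)$ takes values in $\Theta=[0,1]^2\times[\tau,1-\tau]$. A fit $\hat\theta=(\hat R,\hat S,\hat\pi)$ with values in $\Theta$ gives
\[
\hat D^R=a(y-\hat R)/\hat\pi,\qquad \hat D^S=(1-a)(y-\hat S)/(1-\hat\pi).
\]
Direct calculation shows that $e(P)=P\ell(\theta_P,\hat\theta)$, where, for $\theta=(r,s,\pi)$ and $\theta'=(r',s',\pi')$,
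\[
\ell(\theta,\theta')=\left((r-r')^2,\ (s-s')^2,\ |\pi-\pi'|\left\{\frac{|r-r'|}{\pi'}+\frac{|s-s'|}{1-\pi'}\right\}\right).
\]

\begin{theorem}[Exact detection boundary]\label{thm:fixed}
Let $\hat\pi\equiv1/2$, $\delta=(\delta_R,\delta_S,0)$ and $\delta'=(\delta_R',\delta_S',0)$, with $0\le\delta'_R<\delta_R$ and $0\le\delta'_S<\delta_S$. Call a test $\varphi$ valid if $P^n\varphi\le\alpha$ for all $P\in\NN(\delta)$ with $\pi_P\equiv1/2$. The following statements hold for every $n$.

(a) Suppose that $W$ is nonatomic under $P$, that $\theta_P=\hat\theta$, and that $P\hat\xi_f\le b_{\delta'}(f)$ for all $f\in\FF$. Then $P^n\varphi\le\alpha$ for every valid $\varphi$.

(b) If $\delta_R,\delta_S\le1/128$, there are fits for which every valid $\varphi$ satisfies
\[
\inf\{P^n\varphi:\ \pi_P\equiv1/2,\ e(P)\le\delta,\ \zeta(P)\ge\delta_R'+\delta_S'\}\le\alpha .
\]
\end{theorem}

Part (a) shows, one alternative at a time, that the allowance $b_\delta$ in \eqref{eq:detect} cannot be reduced. Part (b) and Theorem~\ref{thm:power} place the minimax separation for a randomized trial, in the worst case over fits, between $\delta_R+\delta_S$ and $\delta_R+\delta_S+O(n^{-1/2})$. For the upper bound one runs our test at nominal level $\alpha/2$, which is valid for large $n$.

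\subsection{Local alternatives}

Fix a null law $P_0$ under which $W$ has a nonatomic law $\nu_0$ and $\theta_0=(R_0,S_0,\pi_0)$ takes values in $[2\tau,1-2\tau]^3$. Let $\rho_0$ be the common law of $R_0$ and $S_0$. We use Borel versions, with $R_0$ and $S_0$ taking values in the support of $\rho_0$. Set $\hat\theta=\theta_0$, so that the fits happen to be right but the investigator can vouch only for the error bounds.

For bounded $h$ with $P_0h=0$, put $dQ_{n,h}=(1+n^{-1/2}h)\,dP_0$. Then $e(Q_{n,h})=O(n^{-1})$. We call $h$ a \emph{departure} if $P_0(\eta h)\ne0$. By Lemma~\ref{lem:bias}, this means that $\Psi_{Q_{n,h}}(f)$ is of exact order $n^{-1/2}$ for some $f\in\FF$.

\begin{theorem}[Necessary and sufficient rate]\label{thm:threshold}
Suppose that $\rho_0$ is not a point mass and that $n\delta_n\to\infty$. There exist tests $\varphi_n$ with
\[
\limsup_n\sup_{P\in\NN(\delta_n)}P^n\varphi_n\le\alpha
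\quad\text{and}\quad
\liminf_nQ_{n,h}^n\varphi_n>\alpha\ \text{ for every departure }h
\]
if and only if $\delta_n=o(n^{-1/2})$. In that case one may take $\varphi_n=\phi_n^{\delta_n}$.
\end{theorem}

We next determine how much power survives at the critical rate. For $\kappa\in[0,\infty)^3$, call a sequence of tests \emph{$\kappa$-valid} if $\limsup_nP_n^n\varphi_n\le\alpha$ for every sequence of null laws $P_n$ with $\limsup_n\sqrt n\,e(P_n)\le\kappa$. The case $\kappa=0$ corresponds to the usual rate conditions. Define
\[
\Delta_\kappa(h)=\sup\bigl\{P_0(\xi_fh)-b_\kappa(f):\ f\in\FF,\ P_0\xi_f^2\le1\bigr\},
\]
which lies between $0$ and $\|h\|_2:=(P_0h^2)^{1/2}$. Write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{theorem}[Power envelope]\label{thm:envelope}
For every $\kappa\in[0,\infty)^3$ and every bounded $h$ with $P_0h=0$,
\[
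\sup_{(\varphi_n)\ \kappa\text{-valid}}\ \limsup_n Q_{n,h}^n\varphi_n=\Phi\{\Delta_\kappa(h)-z_{1-\alpha}\}.
\]
\end{theorem}

No density, margin or support condition is placed on $\rho_0$. The envelope is approached by tests tailored to $h$. The first part of the next result shows that the omnibus test loses only a constant factor relative to all of them.

\begin{corollary}[One test for all directions, and the slow limit]\label{cor:one}
(a) Let $\kappa\in(0,\infty)^3$ and $\delta=2\kappa/\sqrt n$. Then $\phi_n^\delta$ is $\kappa$-valid. For $\beta_0\in(\alpha,1)$ and $\beta\in(0,1)$ there is a constant $M=M(\tau,\kappa,\alpha,\beta_0,\beta)$ such that, for every $h$,
\[
\Phi\{\Delta_\kappa(h)-z_{1-\alpha}\}\ge\beta_0
\quad\Longrightarrow\quad
\liminf_nQ_{n,Mh}^n\phi_n^\delta\ge1-\beta .
\]
(b) Let $\mathrm{id}(x)=x$. As $\kappa_R,\kappa_S\to\infty$ with $\kappa_L$ fixed,
\[
\Delta_\kappa(h)\longrightarrow\frac{\{|P_0(\xi_{\mathrm{id}}h)|-\kappa_L\}_+}{\|\xi_{\mathrm{id}}\|_2}.
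\]
\end{corollary}

By part (b), once both regressions may converge more slowly than $n^{-1/4}$, the only root-$n$ information left about $\mathscr H_0$ is the difference of the two means.

\begin{remark}\label{rem:learner}
The upper bound in Theorem~\ref{thm:envelope} does not depend on the fits being fixed. Let $\tilde\theta_n$ be any $\Theta$-valued estimator computed from $O_1,\ldots,O_n$ with $\int|\tilde\theta_n-\theta_0|^2d\nu_0=o_{P_0}(n^{-1/2})$. The bound holds for all tests that have asymptotic level $\alpha$ along those null sequences for which $\sqrt n\int\ell(\theta_{P_n},\tilde\theta_n)\,dP_n\le\kappa+o_{P_n}(1)$.
\end{remark}

\section{Illustrations}\label{sec:ill}

\noindent\textbf{Example 1} (Continued).

The envelope can sometimes be computed explicitly. Let $R_0=S_0$ be nonconstant, $\pi_0\equiv1/2$ and $\kappa_L=0$. Put $v=4R_0(1-R_0)$, $\bar r=P_0(vR_0)/P_0v$ and $\sigma^2=P_0\{v(R_0-\bar r)^2\}$. For $t>0$, the direction $h=t(\bar r-R_0)(D_0^R-D_0^S)/\sigma$ has norm $t$. It shrinks $R$ and spreads $S$. If $P_0\xi_f^2\le1$, then
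\[
P_0(\xi_fh)/t=-P_0\bigl[v\{f'(R_0)-f'(\bar r)\}(R_0-\bar r)\bigr]/\sigma\le\min\{1,\sigma m_-(f)\},
\]
with equality for $f'(x)=(\bar r-x)/\sigma$. Hence $\Delta_\kappa(h)=\{t-\kappa_R/(2\sigma)\}_+$. No $\kappa$-valid test has power above $\alpha$ until $t$ exceeds $\kappa_R/(2\sigma)$, and the accuracy of $\hat S$ plays no role.

The test of LLC does not have the property in Corollary~\ref{cor:one}(a). For bounded $k(w)$, replacing $R_0$ by $R_0+k/\sqrt n$ produces $Q_{n,h}$ with
\begin{equation}\label{eq:dir}
h=\frac{k\,a(y-R_0)}{R_0(1-R_0)},\qquad P_0(\xi_fh)=P_0\{f'(R_0)k\}.
\end{equation}
Let $\rho_0$ be uniform on $[1/4,3/4]$, and let $\chi$ be a nonzero smooth function supported there. Put $\omega_j(t)=N\chi(t)\cos(jt)$, and let $h_j$ correspond to $k=-\omega_j'(R_0)/2$. Then $P_0(\xi_fh_j)=\int f''\omega_j$. Take $f'(0)=0$ and $f''=\operatorname{sign}\omega_j$ in Theorem~\ref{thm:power}. Since $\int|\omega_j|$ tends to a positive multiple of $N$, one fixed $N$ gives our test, with $\delta=2\kappa/\sqrt n$, asymptotic power at least $1-\beta$ for all large $j$. On the other hand, integration by parts gives $\|J^*P_0(\eta h_j)\|=O(1/j)$. So for every fixed $M$, the limiting power of the Gaussian test against $Mh_j$ tends to $\alpha$ as $j\to\infty$.

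\medskip\noindent\textbf{Example 2} (Continued).

With $Y\in[0,1]$ and $\hat D^T=y-\hat T$, we have $e_L=0$. Under the null $\eta=0$, yet Theorem~\ref{thm:null}(a) applies without artificial randomness. Take $\delta=(1,\delta_S,0)$, so that validity requires nothing of $\hat R$. Lemma~\ref{lem:bias} and Theorem~\ref{thm:power}, with $f(x)=x^2/2$, give power at least $1-\beta$ whenever
\[
P(R_P-S_P)^2>\delta_S+e_R+2C_1n^{-1/2}.
\]
The test can be conservative here, and procedures designed for this example, such as that of Lundborg et al.\ (2024), may be more powerful.

\section{Concluding remarks}\label{sec:end}

Equality in distribution of two unknown functions can be tested at any rate of nuisance estimation, and the cost of a slow rate is described by $b_\delta$. The test needs error bounds as input, and Theorem~\ref{thm:fixed}(a) shows that some input of this kind is unavoidable. If none is available, one can report the set of $\delta$ for which the test rejects.

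Three limitations remain.
\begin{enumerate}
\item The converses are proved for Example 1 with a binary outcome. They show that the general results cannot be improved as stated, but particular examples may be easier. They also do not apply once smoothness or other structure is assumed.
\item We do not claim that the exponent $1/8$ in Theorem~\ref{thm:null}, the coefficient of $\delta_L$ in the last statement of Theorem~\ref{thm:power}, or the constant $M$ in Corollary~\ref{cor:one} is optimal.
\item The representation of Section~\ref{sec:prop} is one-dimensional. Vector-valued functions would need a different statistic.
\end{enumerate}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix A: Latent laws and duality}

For $\theta=(r,s,\pi)\in\Theta$, let $p_\theta$ be the law of $(A,Y)$ under which $A$ is Bernoulli$(\pi)$, and $Y$ is Bernoulli$(r)$ if $A=1$ and Bernoulli$(s)$ if $A=0$. A \emph{latent law} is a law $\Lambda$ of a pair $(W,\theta)\in\mathbb R^d\times\Theta$ with $W$ nonatomic. Drawing $(A,Y)$ from $p_\theta$ gives a law $Q_\Lambda$ of $(W,A,Y)$. Put $e(\Lambda)=\int\ell(\theta,\hat\theta(w))\,d\Lambda$. Call $\Lambda$ \emph{balanced} if $r$ and $s$ have the same law under $\Lambda$. Mixtures of balanced laws are balanced, and $Q_\Lambda$ and $e(\Lambda)$ are linear in $\Lambda$.

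\begin{applemma}\label{lem:pure}
Let $\Lambda$ be a latent law, $\varphi$ a bounded function of $n$ observations, and $\epsilon>0$. There is $P\in\mathscr M$, with the same law of $W$, such that:

(i) the law of $(\theta_P(W),\hat\theta(W))$ under $P$ can be coupled with that of $(\theta,\hat\theta(W))$ under $\Lambda$ so that the first components agree and the second differ by at most $\epsilon$;

(ii) $P^n\varphi\ge Q_\Lambda^n\varphi-\epsilon$.

In particular $|e(P)-e(\Lambda)|\le C_\tau\epsilon$, and $P$ satisfies $\mathscr H_0$ if $\Lambda$ is balanced.
\end{applemma}

\begin{proof}
Let $\nu$ be the law of $W$, let $q(w)=E_\Lambda(p_\theta\mid W=w)\in\mathbb R^4$, and take $\epsilon'\in(0,\epsilon]$. Up to a null set, partition $\mathbb R^d$ into finitely many cells $C_j$ with $0<\nu(C_j)\le\epsilon'$, on each of which $q$ and $\hat\theta$ vary by at most $\epsilon'$. Since $\nu$ is nonatomic, there is a map $U_j:C_j\to[0,1)$ that is uniform under $\nu(\cdot\mid C_j)$. There is also a Borel map $\vartheta_j:[0,1)\to\Theta$ carrying the uniform law to the law of $\theta$ given $W\in C_j$.

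For a vector $v$ with entries in $[0,1)$, let $P_v$ have covariate law $\nu$ and
\[
\theta_{P_v}(w)=\vartheta_j\bigl(U_j(w)+v_j\bmod1\bigr),\qquad w\in C_j .
\]
For every $v$, the cell index and the parameter have the same joint law as under $\Lambda$. This gives (i).

Now draw the $v_j$ independently and uniformly. With probability at least $1-n^2\epsilon'$, the covariates $W_1,\ldots,W_n$ fall in distinct cells. Given such covariates, the pairs $(A_i,Y_i)$ are independent, and the law of each is the average of $q$ over its cell. Hence $\int P_v^n\,dv$ is within $(n^2+2n)\epsilon'$ of $Q_\Lambda^n$ in total variation. For small $\epsilon'$, some $v$ therefore satisfies (ii). The final claims follow from (i), since $\ell$ is Lipschitz on $\Theta^2$.
\end{proof}

In the next lemma, $P_0$ and $\hat\theta=\theta_0$ are as in Section 4.2. Call $\Lambda$ \emph{admissible} if it is balanced and its covariate law has a bounded density with respect to $\nu_0$.

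\begin{applemma}\label{lem:dual}
Let $g\in L^2(P_0)$ with $P_0g=0$, and let $\mu=(\mu_R,\mu_S,\mu_L)\in[0,\infty)^3$. Suppose that $Q_\Lambda g\le\mu\cdot e(\Lambda)$ for all admissible $\Lambda$. Then $g=\xi_f$ almost surely for some $f\in\FF$ with
\[
m_-(f)\le2\mu_R,\qquad m_+(f)\le2\mu_S,\qquad m_1(f)\le\mu_L .
\]
\end{applemma}

\begin{proof}
Take a finite Borel version of $g$, and set
\[
c(w,\theta)=\mu\cdot\ell(\theta,\theta_0(w))-\sum_{a,y}g(w,a,y)p_\theta(a,y).
\]
The hypothesis says that $\int c\,d\Lambda\ge0$ for admissible $\Lambda$. The value $c(w,\theta)$ is a continuous function of $\theta$ and of the vector $z(w)=(\theta_0(w),g(w,\cdot,\cdot))\in\mathbb R^7$. Let $\mathcal W_1$ be the set, of full measure, on which $z(w)$ lies in the support of the law of $z(W)$.

\emph{Step 1: a potential.} A chain from $x_0$ to $x_k$, with $k\ge1$, consists of points $w_i\in\mathcal W_1$ and parameters $\theta_i=(x_{i-1},x_i,\pi_i)\in\Theta$ for $1\le i\le k$. Its cost is $\sum_ic(w_i,\theta_i)$.

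A chain with $x_k=x_0$ has nonnegative cost. To see this, choose $i$ uniformly, set $\theta=\theta_i$, and draw $W$ from $\nu_0$ conditioned on $|z(W)-z(w_i)|<\epsilon$. The resulting law is admissible, and we let $\epsilon\to0$.

Let $F(x)$ be the infimum of the costs of chains from $0$ to $x$. For any $w_*\in\mathcal W_1$,
\[
-c(w_*,(x,0,1/2))\le F(x)\le c(w_*,(0,x,1/2)).
\]
So $F$ is bounded. It is Borel, being an infimum of continuous functions. Extending a chain by one step shows that
\begin{equation}\label{eq:sub}
c(w,\theta)+F(r)-F(s)\ge0\qquad\text{for all }w\in\mathcal W_1,\ \theta\in\Theta .
\end{equation}
At $\theta=\theta_0(w)$, the left side has $\nu_0$-integral $-P_0g+P_0F(R_0)-P_0F(S_0)=0$. It therefore vanishes on a Borel set $\mathcal W_2\subseteq\mathcal W_1$ of full measure.

\emph{Step 2: identifying $g$.} For fixed $w$, the functions $1$, $a-\pi_0$, $D_0^R$ and $D_0^S$ form a basis of the functions of $(a,y)$. So
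\[
g=g_0+g_1(a-\pi_0)+g_RD_0^R-g_SD_0^S,
\]
with coefficients depending on $w$. On $\mathcal W_2$ we have $g_0=F(R_0)-F(S_0)$, and \eqref{eq:sub} becomes
\begin{multline}\label{eq:point}
\mu\cdot\ell(\theta,\theta_0)+F(r)-F(R_0)-F(s)+F(S_0)\\
\ge g_1(\pi-\pi_0)+g_R\frac{\pi}{\pi_0}(r-R_0)-g_S\frac{1-\pi}{1-\pi_0}(s-S_0).
\end{multline}
Varying $\pi$ alone leaves the left side at zero, so $g_1=0$. Varying $r$ alone, and then $s$ alone, gives for all $t\in[0,1]$
\begin{align*}
F(t)&\ge F(R_0)+g_R(t-R_0)-\mu_R(t-R_0)^2,\\
F(t)&\le F(S_0)+g_S(t-S_0)+\mu_S(t-S_0)^2 .
\end{align*}
The images $R_0(\mathcal W_2)$ and $S_0(\mathcal W_2)$ are analytic sets, hence $\rho_0$-measurable. Both have measure one, because $R_0$ and $S_0$ both have law $\rho_0$. Let $\mathcal X\subset(0,1)$ be a Borel subset of their intersection with $\rho_0(\mathcal X)=1$.

At each $x\in\mathcal X$, the function $F$ lies between two parabolas that meet at $x$. Their slopes at $x$ must agree. Thus $F'(x)$ exists, and
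\begin{equation}\label{eq:pinch}
-\mu_R(t-x)^2\le F(t)-F(x)-F'(x)(t-x)\le\mu_S(t-x)^2,\qquad t\in[0,1].
\end{equation}
For $w\in\mathcal W_2$, it also follows that $g_R=F'(R_0)$ if $R_0\in\mathcal X$, and that $g_S=F'(S_0)$ if $S_0\in\mathcal X$. Hence, almost surely,
\begin{equation}\label{eq:gF}
g=F(R_0)+F'(R_0)D_0^R-F(S_0)-F'(S_0)D_0^S .
\end{equation}

\emph{Step 3: the slope.} Given $x\in\mathcal X$, choose $w\in\mathcal W_2$ with $R_0(w)=x$. Put $s=S_0$ and $\pi=\pi_0+\tau$ in \eqref{eq:point}, and apply \eqref{eq:pinch}. This gives
\[
(\mu_R+\mu_S)(r-x)^2+\mu_L\frac{\tau}{\pi_0}|r-x|\ge F'(x)\frac{\tau}{\pi_0}(r-x).
\]
Letting $r\to x$ from either side shows that $|F'(x)|\le\mu_L$.

\emph{Step 4: smoothing.} Put $\bar\mu=\mu_R+\mu_S$ and
\[
U(t)=\mu_Rt^2+\inf_{x\in\mathcal X}\{F(x)+F'(x)(t-x)+\mu_S(t-x)^2\}.
\]
The function $U(t)-\bar\mu t^2$ is an infimum of affine functions with bounded coefficients, so it is concave and Lipschitz. For $x\in\mathcal X$, the function
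\[
l_x(t)=\mu_Rt^2+F(x)+F'(x)(t-x)-\mu_R(t-x)^2
\]
is affine. By \eqref{eq:pinch}, $l_x(t)\le F(t)+\mu_Rt^2\le U(t)$, with equality at $t=x$. Let $V$ be the greatest convex minorant of $U$ on $[0,1]$. It is continuous, and $l_x\le V\le U$.

We claim that $V(t)-\bar\mu t^2$ is concave. At each interior point it has a local supporting line from above. Where $V=U$, a supporting line of $U(t)-\bar\mu t^2$ serves. Where $V<U$, the minorant $V$ is locally affine. A continuous function with this property is concave. Otherwise, its difference from some chord would have a negative minimum, and a local supporting line at the leftmost minimizer would force the difference to be locally constant, a contradiction.

It follows that $V'$ is Lipschitz, with $0\le V''\le2\bar\mu$. So $\tilde f(t)=V(t)-\mu_Rt^2$ satisfies $-2\mu_R\le\tilde f''\le2\mu_S$. Since $l_x$ is tangent to $V$ at $x$, we have $\tilde f=F$ and $\tilde f'=F'$ on $\mathcal X$. As $\mathcal X$ is dense in the support of $\rho_0$, Step 3 gives $|\tilde f'|\le\mu_L$ on that support. By \eqref{eq:gF}, $f=\tilde f-\tilde f(0)$ has the required properties.
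\end{proof}

\section*{Appendix B: Proofs}

\subsection*{Proofs for Sections \ref{sec:prop} and \ref{sec:null}}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Put $\mathcal B(t,x)=f(t)-f(x)-f'(x)(t-x)$. This lies between $-m_-(f)(t-x)^2/2$ and $m_+(f)(t-x)^2/2$. Conditioning on $X^R$ and on $X^S$ gives
\[
P\hat\xi_f-\Psi_P(f)=-P\mathcal B(R_P,\hat R)+P\mathcal B(S_P,\hat S)+P\{f'(\hat R)\Rem_P^R-f'(\hat S)\Rem_P^S\}.
\]
The upper bound follows. For the lower bound, replace $f$ by $-f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
(a) Fix $P\in\NN(\delta)$, and put $X_i=\hat\eta(O_i)-P\hat\eta$ and $\G_n=n^{-1/2}\sum_iX_i$. Lemma~\ref{lem:bias} gives $\Tn\le\|\G_n\|$, and $\delta$ plays no further role. Let $\Sigma$ be the covariance operator of $X_1$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and let $\G$ be centered Gaussian with covariance $\Sigma$. Set $\gamma=n^{-1/8}/2$. Constants below depend only on $B$.

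Fix a smooth function $\chi$ with values in $[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For any $u$, the map $x\mapsto\chi\{(\|x\|^2-u)/\gamma\}$ on $\HH$ has third derivative of norm at most $C\gamma^{-3}(1+\|x\|^3)$. Replace the $X_i$ one at a time by independent copies of $\G$. At each replacement the Taylor terms of order at most two have the same expectation. The remainder is at most $C\gamma^{-3}n^{-3/2}$ in expectation, because $\|X_i\|\le2K$ and $\tr\Sigma\le K^2$ bound the sixth moments of the summands and the fourth moments of the normalized hybrid sums. Thus, for all $u$,
\begin{equation}\label{eq:lind}
\Pr(\|\G_n\|^2>u+\gamma)\le\Pr(\|\G\|^2>u)+C\gamma^{-3}n^{-1/2}.
\end{equation}

Next let $\hat\Sigma$ be the empirical covariance operator. Using the same $Z_k$, independent of the data, put $V=\sum_k\sigma_kZ_k^2$ and $\hat V=\sum_k\hat\lambda_kZ_k^2$. The variable $V$ has the law of $\|\G\|^2$. The Hoffman--Wielandt inequality for positive Hilbert--Schmidt operators states that $\sum_k(\hat\lambda_k-\sigma_k)^2\le\|\hat\Sigma-\Sigma\|_{\rm HS}^2$. Hence
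\begin{equation}\label{eq:hw}
E\{(\hat V-V)^2\mid\text{data}\}\le\mathcal E:=2\|\hat\Sigma-\Sigma\|_{\rm HS}^2+(\tr\hat\Sigma-\tr\Sigma)^2 .
\end{equation}
Since $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i-\bar X\otimes\bar X$ with bounded $X_i$, we have $E\mathcal E\le C/n$.

Let $u_*$ be the least $u$ with $\Pr(V>u)\le\alpha+\gamma$. On the event $\mathcal E\le\gamma^3$, Markov's inequality gives $\Pr(V>\hat q+\gamma\mid\text{data})\le\alpha+\gamma$, so that $\hat q+\gamma\ge u_*$. By \eqref{eq:lind},
\[
P^n\phi_n^\delta\le\Pr(\mathcal E>\gamma^3)+\Pr(\|\G_n\|^2>u_*+\gamma)\le\alpha+\gamma+C\gamma^{-3}n^{-1/2}.
\]
This proves (a).

(b) By \eqref{eq:cont}, $P_0\|\hat\eta-\eta\|^2\to0$. Chebyshev's inequality and the central limit theorem in $\HH$ give
\[
\G_n=\sqrt n\,\Pn\eta+o_{P_0}(1)\rightsquigarrow\G,
\]
where $\G$ now has the covariance $\Sigma_0$ of $\eta(O)$. Let $f_1,f_2,\ldots\in\FF$ be a dense subset of the unit ball of $\HH$. For each $j$, $\sqrt n\,b_\delta(\pm f_j)\to0$. So for each fixed $m$, Lemma~\ref{lem:bias} gives
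\[
0\le\|\G_n\|-\Tn\le\|\G_n\|-\max_{j\le m}\langle\G_n,f_j\rangle+o(1).
\]
The right side converges in law to $\|\G\|-\max_{j\le m}\langle\G,f_j\rangle$, which tends to zero almost surely as $m\to\infty$. This proves the expansion and the limit law.

Since $\Pn\|\hat\eta-\eta\|^2\to0$ in probability, so does the quantity $\mathcal E$ in \eqref{eq:hw} with $\Sigma_0$ in place of $\Sigma$. If $\lambda_1>0$, the distribution function of $\|\G\|^2$ is continuous and strictly increasing on $[0,\infty)$. Hence $\hat q$ converges in probability to its $1-\alpha$ quantile, and the level tends to $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss} and Remark~\ref{rem:cf}]
Functions in the unit ball of the Gaussian space have uniformly bounded derivatives of each order. So $J$ is bounded, and Lemma~\ref{lem:bias} gives $\|J^*P_0\hat\eta\|\le C(e_R+e_S+e_L)=o(n^{-1/2})$. As above, $\G_n\rightsquigarrow\G$, and therefore
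\[
n\psi_n=\frac n{n-1}\bigl\{\|\sqrt n\,\Pn J^*\hat\eta\|^2-\Pn\|J^*\hat\eta\|^2\bigr\}\rightsquigarrow\|J^*\G\|^2-E\|J^*\G\|^2 .
\]
The covariance of $J^*\G$ has the same nonzero eigenvalues as the integral operator with kernel $\langle J^*\eta(o_1),J^*\eta(o_2)\rangle$. This is the limit of LLC.

Under cross-fitting, define $\G_n$ by centering each summand at its mean given the corresponding training folds. Conditional Chebyshev and Markov inequalities within each fold give $\G_n=\sqrt n\,\Pn\eta+o_{P_0}(1)$ and $\Pn\|\hat\eta-\eta\|^2=o_{P_0}(1)$. Lemma~\ref{lem:bias} applies to each fold, and hence to the average bias. The proofs use nothing else.
\end{proof}

\subsection*{Proofs for Section \ref{sec:alt}}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Under \eqref{eq:detect}, $\Tn>C_1-\|\G_n\|$. Markov's inequality gives $\hat q\le K^2/\alpha$. It also gives $\|\G_n\|\le K\beta^{-1/2}$ with probability at least $1-\beta$. So $C_1=K\beta^{-1/2}+(1+K^2/\alpha)^{1/2}$ suffices. If $|f'|\le1$ and $|f''|\le1$, then $\|f\|\le2$ and $b_\delta(f)+b_\delta(-f)\le\delta_R+\delta_S+2\delta_L$. The last claim follows from Lemma~\ref{lem:bias}.
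\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Suppose that $\Lambda$ is balanced, has $\pi\equiv1/2$ and satisfies $e(\Lambda)\le\delta'$. For small $\epsilon$, the law given by Lemma~\ref{lem:pure} has propensity $1/2$, hence $e_L=0$, and belongs to $\NN(\delta)$. Therefore
\begin{equation}\label{eq:valid}
Q_\Lambda^n\varphi\le\alpha\qquad\text{for every valid }\varphi .
\end{equation}

(a) Here $P\hat\xi_f=\Psi_P(f)$. Taking $f=\pm\mathrm{id}$ shows that $PR_P=PS_P$. With $u_T(t)=P(T_P-t)_+$, we then have $\Psi_P(f)=\int_0^1f''(u_R-u_S)$. The choices $f''=-1\{u_S>u_R\}$ and $f''=1\{u_R>u_S\}$ give
\[
2\int_0^1(u_S-u_R)_+\le\delta'_R,\qquad2\int_0^1(u_R-u_S)_+\le\delta_S'.
\]
The function $u=\max(u_R,u_S)$ is convex, equals $PR_P-t$ for $t\le0$, and vanishes for $t\ge1$. Hence $u(t)=\int(x-t)_+\,d\rho(x)$ for a probability law $\rho$ on $[0,1]$ with mean $PR_P$.

By Strassen (1965), two laws on $[0,1]$ with equal means and ordered transforms of this form are the marginals of a martingale pair, the larger transform belonging to the second variable. So, given $W$, we can draw $r$ and $s$, each with marginal law $\rho$, such that $E(r\mid W)=R_P$ and $E(s\mid W)=S_P$. Together with $\pi\equiv1/2$, this defines a balanced $\Lambda$. Since $p_\theta$ is affine in $(r,s)$, we have $Q_\Lambda=P$. Moreover,
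\[
E(r-R_P)^2=Er^2-PR_P^2=2\int_0^1(u-u_R)\le\delta_R',
\]
and likewise for $s$. Now apply \eqref{eq:valid}.

(b) Put $u=(2\delta_R')^{1/2}$ and $v=(2\delta_S')^{1/2}$, which are at most $1/8$. Let $W$ be nonatomic, and split its space into four sets of equal probability. Set $(\hat R,\hat S)=(1/4,1/4\pm u)$ on the first two and $(\hat R,\hat S)=(3/4\pm v,3/4)$ on the last two. Let $\varepsilon$ be an independent random sign, and let $\pi\equiv1/2$.

Form $\Lambda_0$ by adding $u\varepsilon$ to $\hat R$ on the first two sets and $v\varepsilon$ to $\hat S$ on the last two. Form $\Lambda_1$ by adding $v\varepsilon$ to $\hat S$ on the first two and $u\varepsilon$ to $\hat R$ on the last two. Then $\Lambda_0$ is balanced, $Q_{\Lambda_0}=Q_{\Lambda_1}$, and $e(\Lambda_0)=e(\Lambda_1)=\delta'$. For $f'(x)=|x-1/2|$,
\[
\int\{f(r)-f(s)\}\,d\Lambda_1=(u^2+v^2)/2=\delta_R'+\delta_S'.
\]
Apply Lemma~\ref{lem:pure} to $\Lambda_1$ and $-\varphi$. For small $\epsilon$, it gives $P$ with $\pi_P\equiv1/2$, $e(P)\le\delta$ and $\zeta(P)\ge\delta_R'+\delta_S'$. By \eqref{eq:valid}, $P^n\varphi\le Q_{\Lambda_0}^n\varphi+\epsilon\le\alpha+\epsilon$.
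\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $\delta_n=o(n^{-1/2})$. Theorem~\ref{thm:null}(a) gives the level. Part (b) applies, with $\lambda_1>0$ because $P_0\xi_{\mathrm{id}}^2>0$. By contiguity and Le Cam's third lemma, $\Tn^2\rightsquigarrow\|\G+P_0(\eta h)\|^2$ under $Q_{n,h}$, and $\hat q$ keeps its limit. The vector $P_0(\eta h)$ is orthogonal to the kernel of $\Sigma_0$. So the limit is $\sum_{k:\lambda_k>0}(\lambda_k^{1/2}Z_k+a_k)^2$, with some $a_k\ne0$ if $h$ is a departure. Each term is stochastically at least $\lambda_kZ_k^2$, strictly so at every positive threshold when $a_k\neq0$. The limiting power therefore exceeds $\alpha$.

Conversely, suppose that along a subsequence some coordinate of $\delta_n$ exceeds $t=c/\sqrt n$, with $c>0$. We construct a balanced $\Lambda$ with $W\sim\nu_0$ such that $e(\Lambda)<\delta_n$ for large $n$ in the subsequence, and $Q_\Lambda=Q_{n,h}$ for a fixed departure $h$. Lemma~\ref{lem:pure} then gives $Q_{n,h}^n\varphi_n\le\sup_{P\in\NN(\delta_n)}P^n\varphi_n$, so the two requirements cannot both hold.

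If the coordinate is $\delta_R$, start from $\theta_0(W)$ and, with probability $t$, replace $r$ by an independent draw from $\rho_0$. This law is balanced, and $e(\Lambda)=(2t\operatorname{Var}R_0,0,0)<\delta_n$. The direction is \eqref{eq:dir} with $k=c(P_0R_0-R_0)$. It is a departure, since $f(x)=x^2/2$ gives $P_0(\xi_fh)=-c\operatorname{Var}R_0\neq0$. The case of $\delta_S$ is symmetric.

If the coordinate is $\delta_L$, take $\theta=\theta_0(W)+(t\varepsilon,t\varepsilon',\tau\varepsilon)$, with independent random signs $\varepsilon,\varepsilon'$. This law is balanced, and $e(\Lambda)\le(t^2,t^2,t)<\delta_n$ for large $n$. Given $W$, the means of $\pi$, $\pi r$ and $(1-\pi)s$ are $\pi_0$, $\pi_0R_0+t\tau$ and $(1-\pi_0)S_0$. So the direction is \eqref{eq:dir} with $k=c\tau/\pi_0$. Taking $f=\mathrm{id}$ shows that it is a departure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
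Write $\Delta=\Delta_\kappa(h)$.

\emph{Attainment.} If $\Delta=0$, use $\varphi_n\equiv\alpha$. Otherwise, by homogeneity, the supremum defining $\Delta$ may be restricted to $P_0\xi_f^2=1$. For such an $f$, let $\hat\sigma^2$ be the sample variance of $\xi_f$, and reject when
\[
\sqrt n\,\Pn\xi_f>b_\kappa(f)+z_{1-\alpha}\max(\hat\sigma,1/2).
\]
Let $P_n$ be null laws with $\limsup\sqrt n\,e(P_n)\le\kappa$. Lemma~\ref{lem:bias} gives $\sqrt n\int\xi_f\,dP_n\le b_\kappa(f)+o(1)$. Consider a subsequence on which the variance of the bounded function $\xi_f$ converges, say to $\sigma^2$. Along it, $\sqrt n(\Pn-P_n)\xi_f\rightsquigarrow N(0,\sigma^2)$ and $\hat\sigma\to\sigma$ in probability. So the test is $\kappa$-valid. Its power under $Q_{n,h}$ tends to $\Phi\{P_0(\xi_fh)-b_\kappa(f)-z_{1-\alpha}\}$. Take the supremum over $f$.

\emph{A least favorable direction.} Let $L_0^2$ be the mean-zero subspace of $L^2(P_0)$. Let $\mathcal C\subset L_0^2\times\mathbb R^3$ consist of the pairs $(u,k)$ such that
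\[
u=c\,(dQ_\Lambda/dP_0-1)\quad\text{and}\quad k\ge c\,e(\Lambda)
\]
for some $c\ge0$ and admissible $\Lambda$. Each such $u$ is bounded. Since mixtures of admissible laws are admissible, $\mathcal C$ is a convex cone. We claim that its closure contains a point $(u,\kappa)$ with $\|u-h\|_2\le\Delta$.

If not, the weakly compact convex set $\{(u,\kappa):u\in L_0^2,\ \|u-h\|_2\le\Delta\}$ can be strictly separated from that closure. This gives $g\in L_0^2$ and $\mu\in\mathbb R^3$ with
\[
P_0(gu)-\mu\cdot k\le0\ \text{ on }\mathcal C,\qquad P_0(gh)-\mu\cdot\kappa>\Delta\|g\|_2 .
\]
The first inequality implies that $\mu\ge0$ and that $Q_\Lambda g\le\mu\cdot e(\Lambda)$ for all admissible $\Lambda$. By Lemma~\ref{lem:dual}, $g=\xi_f$ with $b_\kappa(f)\le\mu\cdot\kappa$. Then $P_0(\xi_fh)-b_\kappa(f)>\Delta\|\xi_f\|_2$. This is impossible if $\xi_f=0$, and otherwise contradicts the definition of $\Delta$. The claim follows.

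\emph{The upper bound.} Choose $(u_j,k_j)\in\mathcal C$ converging to $(u,\kappa)$, with associated $c_j$ and $\Lambda_j$. Let $j=j(n)\to\infty$ so slowly that $c_j\le\sqrt n$ and $\|u_j\|_\infty\le n^{1/4}$ for large $n$. Let $\Lambda_*$ be the law of $(W,\theta_0(W))$ under $P_0$, and put
\[
\tilde\Lambda_n=(1-c_j/\sqrt n)\Lambda_*+(c_j/\sqrt n)\Lambda_j .
\]
This law is balanced and has $e(\tilde\Lambda_n)\le k_j/\sqrt n$. Its observed law $\tilde Q_n$ has density $1+u_j/\sqrt n$ with respect to $P_0$. Lemma~\ref{lem:pure} gives null laws $P_n$ with
\[
e(P_n)\le k_j/\sqrt n+1/n,\qquad P_n^n\varphi_n\ge\tilde Q_n^n\varphi_n-1/n .
\]
If $(\varphi_n)$ is $\kappa$-valid, it follows that $\limsup\tilde Q_n^n\varphi_n\le\alpha$.

We have $\sqrt n\{(1+u_j/\sqrt n)^{1/2}-1\}\to u/2$ in $L^2(P_0)$. By Lemma 3.10.11 of van der Vaart and Wellner (1996), this convergence implies
\[
\log(d\tilde Q_n^n/dP_0^n)=\sqrt n\,\Pn u-\|u\|_2^2/2+o_{P_0}(1).
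\]
The same expansion holds for $Q_{n,h}$, with $h$ in place of $u$. The three sequences are thus mutually contiguous. By Le Cam's third lemma, $\log(dQ_{n,h}^n/d\tilde Q_n^n)$ converges in law under $\tilde Q_n^n$ to $N(-\|h-u\|_2^2/2,\|h-u\|_2^2)$. The Neyman--Pearson lemma now gives
\[
\limsup_nQ_{n,h}^n\varphi_n\le\Phi(\|h-u\|_2-z_{1-\alpha})\le\Phi(\Delta-z_{1-\alpha}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:learner}]
Choose $\epsilon_n\to0$ such that the event $E_n=\{\int|\tilde\theta_n-\theta_0|^2d\nu_0>\epsilon_n/\sqrt n\}$ has $P_0^n(E_n)\to0$. In the preceding proof, require also that $c_{j(n)}\epsilon_n\to0$. By contiguity, there is $M_n\to\infty$ with $M_n\tilde Q_n^n(E_n)\to0$. Apply Lemma~\ref{lem:pure} to $\varphi_n-M_n1_{E_n}$ in place of $\varphi_n$. The resulting null laws satisfy $P_n^n(E_n)\to0$ and $P_n^n\varphi_n\ge\tilde Q_n^n\varphi_n-o(1)$.

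Their covariate densities with respect to $\nu_0$ are at most $2$. By part (i) of the lemma, we may also arrange that $\int|\theta_{P_n}-\theta_0|^2dP_n\le3c_j/\sqrt n+1/n$. On $\Theta$,
\[
|\ell(\theta,\theta')-\ell(\theta,\theta'')|\le C_\tau|\theta'-\theta''|\bigl(|\theta-\theta''|+|\theta'-\theta''|\bigr).
\]
Off $E_n$, the Cauchy--Schwarz inequality therefore gives $\int\ell(\theta_{P_n},\tilde\theta_n)\,dP_n=e(P_n)+o(n^{-1/2})$. So the tests have asymptotic level $\alpha$ along $P_n$, and the proof ends as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Conditioning on $W$ gives
\[
P_0\xi_f^2\ge P_0\{f'(R_0)^2R_0(1-R_0)/\pi_0\}\ge\tau\min_x f'(x)^2 .
\]
Hence, if $P_0\xi_f^2\le1$ and $\kappa_*=\min(\kappa_R,\kappa_S)>0$,
\begin{equation}\label{eq:norm}
\|f\|\le\tau^{-1/2}+2\|f''\|_\infty,\qquad\|f''\|_\infty\le2b_\kappa(f)/\kappa_* .
\end{equation}

(a) Validity follows from Theorem~\ref{thm:null}(a). The hypothesis on $h$ says that $\Delta_\kappa(h)\ge\Delta_*:=z_{1-\alpha}+\Phi^{-1}(\beta_0)>0$. Choose $f$ with $P_0\xi_f^2\le1$ and $P_0(\xi_fh)\ge b_\kappa(f)+\Delta_*/2$. Take
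\[
M>\max\{2+4C_1/\kappa_*,\ 2C_1\tau^{-1/2}/\Delta_*\}.
\]
By \eqref{eq:norm}, $\sqrt n\,Q_{n,Mh}\xi_f=MP_0(\xi_fh)>2b_\kappa(f)+C_1\|f\|$. So Theorem~\ref{thm:power} applies.

(b) Linear functions show that $\Delta_\kappa(h)$ is at least the stated limit. Conversely, along any sequence of values of $\kappa$, take near-maximizers $f$ with nonnegative objective. They satisfy $b_\kappa(f)\le\|h\|_2$. By \eqref{eq:norm}, along a subsequence $f'$ converges uniformly to a constant $a$. Then $\xi_f\to a\xi_{\mathrm{id}}$ uniformly, so $|a|\le1/\|\xi_{\mathrm{id}}\|_2$. The objective is at most $aP_0(\xi_{\mathrm{id}}h)-\kappa_L|a|+o(1)$, which gives the result.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274.

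Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.} 14.

Baringhaus, L. and Gr\"ubel, R. (2009). Nonparametric two-sample tests for increasing convex order. \emph{Bernoulli} 15.

Bernard, P. and Zavidovique, M. (2013). Regularization of subsolutions in discrete weak KAM theory. \emph{Canad. J. Math.} 65.

Bo{\l}botowski, K. and Bouchitt\'e, G. (2024). Kantorovich--Rubinstein duality theory for the Hessian. arXiv:2412.00516.

Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

Freeman, H. (2026). Local asymptotic power of honest confidence intervals. arXiv:2607.10558.

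Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. K. (2009). A fast, consistent kernel two-sample test. \emph{Adv. Neural Inf. Process. Syst.} 22.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luedtke, A. and Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. \emph{Ann. Statist.} 52.

Luedtke, A. R., van der Laan, M. J. and Carone, M. (2015). An omnibus nonparametric test of equality in distribution for unknown functions. arXiv:1510.04195.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52.

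Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} 17.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yan, J., Li, Z., Ning, Y. and Chen, Y. (2025). Machine-learning-assisted comparison of regression functions. arXiv:2510.24714.

\endgroup
\end{document}
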